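# Recursive Least Squares and the Innovation Rank of a Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-Greville algorithm updates the minimum-norm least-squares solution for $m$ regressors of rank $r$ in $O(mr)$ operations. We obtain smaller costs in terms of the *innovation rank* $k\le r$, the amount by which the data matrix raises the rank of its own $p$ lagged copies. If the regressors are the outputs of a linear system with $q$ inputs and order at most $p$, started at rest, then $k\le q$ however large $r$ is.

Our algorithm is deterministic and rational. It is told only $p$, and it returns the whole solution before the next observation is read. Apart from exceptional updates, whose number and total cost are bounded independently of the length of the stream, an update takes $\tilde O(mk(r/k)^{0.372})$ operations for arbitrary positive weights. For an $m$-tap filter with arbitrary weights this is $\tilde O(m^{1.372})$ instead of $O(m^2)$. For $p=1$ and a constant forgetting factor, a variant takes $\tilde O(mk^2)$ operations without fast matrix multiplication.

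We prove that deterministic algebraic algorithms need $\Omega(mk)$ operations in the worst case. For every polynomial model of the regressors, we also determine the optimal cost up to a factor $r^{\varepsilon}$ when $m$ is large enough. All results count operations in exact arithmetic.

## 1. Introduction

This paper asks how many operations are needed to keep a least-squares solution up to date when the observations form a time series.

At time $t$ we receive regressors $\Gamma_t\in\mathbb R^m$, a measurement $y_t$ and a weight $w_t\ge0$. We require $w_t>0$ when $\Gamma_t$ is independent of the earlier regressors. Let $A_n$ have rows $\Gamma_1^\top,\dots,\Gamma_n^\top$ and rank $r\geq 1$. The minimum-norm minimizer of $\sum_{s\le t}w_s(y_s-\Gamma_s^\top X)^2$ is

$$X_t=P_t\sum_{s\le t}w_sy_s\Gamma_s,\qquad P_t=R_t^+,\qquad R_t=\sum_{s\le t}w_s\Gamma_s\Gamma_s^\top, \tag{1}$$

where $^+$ denotes the pseudoinverse. The weights may depend on earlier outputs. They can therefore represent robust reweighting, missing measurements or variable forgetting. A constant forgetting factor $\lambda>0$ corresponds to $w_t=\lambda^{-t}$.

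The recursive least-squares (RLS) problem is to write out $X_t$ before observation $t+1$ is read. When $\Gamma_t$ does not increase the rank,

$$X_t=X_{t-1}+\rho_tg_t\,(y_t-\Gamma_t^\top X_{t-1}),\qquad g_t=P_{t-1}\Gamma_t,\qquad \rho_t=\frac{w_t}{1+w_t\Gamma_t^\top g_t}. \tag{2}$$

The difficulty is to compute the gain $g_t$.

Greville's recursion [1] leads to $O(m^2)$ operations per update. Staub and Steinmann [2] reduced this to $O(mr)$ with rank-Greville, which detects linear dependencies as the data arrive. For unstructured data, Jiang, Peng and Weinstein [3] showed that subquadratic updates at high accuracy would give subquadratic online matrix–vector multiplication.

Time series often have large rank but few sources. The tapped delay line $\Gamma_t=(u_t,\dots,u_{t-m+1})^\top$ has rank $m$, although only one number is new at each step. Fast RLS algorithms [4, 5] treat it in $O(m)$ operations. They have block versions [6] and extensions to other filter structures [7, 8, 9]. These methods must be given the structure, in a form that is cheap to apply, and they need a regular pattern of weights. With arbitrary weights, we know of no exact subquadratic algorithm in the literature, even for the delay line.

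To measure such structure from the data alone, fix a lag $p\ge1$ and let $S$ be the $n\times n$ down-shift matrix. Put

$$N=\operatorname{rank}\,[S^pA_n,\dots,SA_n,A_n],\qquad k=N-\operatorname{rank}\,[S^pA_n,\dots,SA_n]. \tag{3}$$

We call $k$ the *innovation rank*. It satisfies $k\le r\le N\le(p+1)r$. Below, $\tau$ measures the overhead of matrix multiplication. One may always take $\tau=0.372$, and $\tau$ may be arbitrarily small when $m$ exceeds a suitable power of $r$. We prove three results.

- For arbitrary weights, all but $2N$ updates cost $\tilde O(mk(r/k)^\tau)$ each. The others cost $O(kpmN^2)$ together (Theorem 5).
- For $p=1$ and a constant forgetting factor, all but $4r$ updates cost $\tilde O(mk^{1+\tau})$ each. The others cost $O(k^2mr^2)$ together (Theorem 7). For bounded $k$, a regular update thus costs little more than reading the observation.
- For every polynomial model of the regressors, the optimal long-run cost is $mD$ up to a factor $O(r^\varepsilon)$, provided that $m$ is large enough. Here $D$ is the rate at which the possible future observations gain dimensions (Theorem 8). The lower bound holds for all $m\ge r\ge2$ and implies that the factor $mk$ is necessary.

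The idea is that the next $\ell$ observations, although unknown, lie in a known space of dimension at most $(k+1)\ell$. Most of the work on them can be done in advance and in blocks.

Several ingredients are classical. Rank increments such as (3) appear in Willems's exact modelling of time series [10]. We use Luenberger's canonical form [11], the identities behind fast RLS [4, 5], and the accumulation of polynomial transformations from [6]. Our schedule follows online multiplication [12] and dynamic matrix inversion with look-ahead [13, 14], although we are given no look-ahead. The lower bound adapts the transcendence-degree method of Motzkin and Belaga [15, Ch. 5].

## 2. Derivation

### 2.1. Conventions

We count the operations $+,-,\times,\div$ and tests for zero. The notation $\tilde O$ hides powers of $\log N$. Polynomials of degree $\ell$ can be multiplied, evaluated at $O(\ell)$ integers, and interpolated in $\ell\log^{O(1)}\ell$ rational operations [16].

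Let $\tau\in(0,1]$ be such that, for $\ell=O(r)$, a matrix product with dimensions $m,\ell,\ell$ in any order costs $O(m\ell^{1+\tau})$. The following choices are valid.

- $\tau=1$, by classical multiplication.
- Any $\tau>\omega-2$, by cutting into square blocks. The exponent $\omega$ of matrix multiplication is the same over $\mathbb Q$ and $\mathbb C$ [15], and $\omega<2.372$ [17]. The recent preprint [18] gives $\omega\le9/4$.
- Any $\tau>0$, if $m\ge r^{c(\tau)}$ for a suitable constant $c(\tau)$. Indeed, the exponent $\omega(1,1,c)$ for dimensions $\ell,\ell,\ell^c$ does not depend on their order, and $\inf_c(\omega(1,1,c)-c)=1$ [19].

Rank-Greville [2] stores a matrix $C$ whose rows are a basis of the observations, its dual $\tilde C=(CC^\top)^{-1}C$, and $Q_t=(\tilde CR_t\tilde C^\top)^{-1}$. Thus

$$P_t=\tilde C^\top Q_t\tilde C. \tag{4}$$

It tests a new observation for independence and updates these matrices and $X_t$ in $O(mr)$ operations. With weights, an independent observation borders $Q$ with the diagonal entry $1/w_t$. A dependent one subtracts $\rho_t(Cg_t)(Cg_t)^\top$ from $Q$, by the Sherman–Morrison formula. If the rank is constant from time $s'$ to time $s$, then

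$$P_s=P_{s'}-K\Delta K^\top,\qquad Q_s=Q_{s'}-(CK)\Delta(CK)^\top, \tag{5}$$

where $K=[g_{s'+1},\dots,g_s]$ and $\Delta=\operatorname{diag}(\rho_{s'+1},\dots,\rho_s)$.

### 2.2. Innovation rank and hidden delay lines

Set $\Gamma_t=0$ for $t\le0$, and define

$$\Omega_t=(\Gamma_{t-p},\dots,\Gamma_t),\qquad \mathcal W_t=\operatorname{span}\{\Omega_s:s\le t\},\qquad \mathcal I_t=\{e\in\mathbb R^m:(0,\dots,0,e)\in\mathcal W_t\}.$$

We call $\Omega_t$ a *window*. Both spaces grow with $t$, and (3) says that $N=\dim\mathcal W_n$ and $k=\dim\mathcal I_n$.

**Proposition 1.** *Suppose that $\Gamma_t=\Pi x_t$ and $x_t=Fx_{t-1}+Bu_t$, with $x_t\in\mathbb R^d$, $u_t\in\mathbb R^q$ and $x_0=0$. Then*

$$N\le d+q(p+1),\qquad k\le q+\lfloor d/(p+1)\rfloor .$$

*If $\Pi$ is injective, then $k\le q$ for every $p\ge1$.*

*Proof.* Let $\mathcal B_j$ be the space of output sequences of length $j$, over all initial states and inputs. Then $\dim\mathcal B_j\le d+qj$ and $\mathcal W_n\subseteq\mathcal B_{p+1}$.

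Let $\mathcal K_j=\{e:(0,\dots,0,e)\in\mathcal B_{j+1}\}$. Dropping the first output shows that $\mathcal K_{j+1}\subseteq\mathcal K_j$. Dropping the last shows that $\dim\mathcal B_{j+1}=\dim\mathcal B_j+\dim\mathcal K_j$. Hence $(p+1)\dim\mathcal K_p\le d+q(p+1)$, and $\mathcal I_n\subseteq\mathcal K_p$ gives the bound on $k$.

If $\Pi$ is injective, a zero output forces a zero state, so $\mathcal K_1\subseteq\operatorname{Im}(\Pi B)$. ∎

A nonzero initial state can be simulated by one more input. The injective case includes multichannel delay lines, state vectors of linear filters, polynomial and trigonometric trends, and injective linear images of these.

From now on, no system is assumed. Call a time $t$ *novel* if $\Omega_t\notin\mathcal W_{t-1}$. There are exactly $N$ novel times, and the rank can increase only at these times.

**Lemma 2.** *The novel times form at most $k$ runs of consecutive integers.*

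*Proof.* Suppose that $t$ is novel and $t-1$ is not. Write $\Omega_{t-1}=\sum_{s<t-1}c_s\Omega_s$. The first $p$ blocks of $\Omega_t-\sum_{s<t-1}c_s\Omega_{s+1}$ vanish, and this vector lies in $\mathcal W_t\setminus\mathcal W_{t-1}$. So $\dim\mathcal I_t$ increases at the start of each run. ∎

Between runs, the data are a linear image of a delay line with $k$ channels.

**Lemma 3.** *Suppose that $t_0$ is not novel and $\mathcal W=\mathcal W_{t_0}\ne0$. Let $r,k,N$ have their values at time $t_0$. There are positive integers $\nu_1,\dots,\nu_k$ with sum $N-k$, and $m\times k$ matrices $H_i$ whose column $a$ vanishes for $i\ge\nu_a$, such that $\operatorname{rank}H_0=k$ and the following holds whenever $t\ge t_0$ and no time in $(t_0,t]$ is novel.*

*(a) There are $v_s\in\mathbb R^k$, zero for $s\le0$, such that*

$$\Gamma_s=\sum_{i\ge0}H_iv_{s-i}=M\xi_s\quad(s\le t),\qquad \xi_s=\big(v_{s-i}(a)\big)_{1\le a\le k,\ 0\le i<\nu_a}. \tag{6}$$

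*Here $M$ collects the corresponding columns of the $H_i$. The vector $\xi_s$ is a fixed linear function of $(\Gamma_{s-p+1},\dots,\Gamma_s)$. If $p=1$, then $M$ has full column rank $r$.*

*(b) The time $t+1$ is novel if and only if $\Gamma_{t+1}-\sum_{i\ge1}H_iv_{t+1-i}\notin\operatorname{Im}H_0$.*

*The $H_i$ and the linear function in (a) can be computed from a basis of $\mathcal W$ in $O(pmN^2)$ operations.*

*Proof.* Put $x_s=(\Gamma_{s-p+1},\dots,\Gamma_s)$. Let $\pi_-$ and $\pi_+$ project $\mathcal W$ onto its first and last $p$ blocks, so that $\pi_-\Omega_s=x_{s-1}$ and $\pi_+\Omega_s=x_s$. Since $\mathcal W_{t_0}=\mathcal W_{t_0-1}$, both maps have image $\mathcal X=\operatorname{span}\{x_s:s<t_0\}$. The kernel of $\pi_-$ has dimension $k$, so $\dim\mathcal X=N-k$.

Let $F$ be $\pi_+$ composed with a right inverse of $\pi_-$. Let $B=[b_1,\dots,b_k]$ be the image under $\pi_+$ of a basis of $\ker\pi_-$. Its columns are independent. Whenever $\Omega_s\in\mathcal W$,

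$$x_s\in Fx_{s-1}+\operatorname{Im}B. \tag{7}$$

Since $x_0=0$, the vectors $F^ib_a$ span $\mathcal X$.

We now apply Luenberger's construction. Scan $b_1,\dots,b_k,Fb_1,\dots,Fb_k,\dots$ and keep each vector that is independent of its predecessors. If $F^ib_a$ is rejected, so is $F^{i+1}b_a$. The result is therefore a basis $\{F^ib_a:i<\nu_a\}$. Let $c_a$ be the coordinate functional of $F^{\nu_a-1}b_a$ in this basis. It vanishes on every vector scanned earlier. Hence $c_aF^iB=0$ for $i<\nu_a-1$, and the matrix $(c_aF^{\nu_a-1}b_j)_{a,j}$ is unit triangular.

The functionals $c_aF^{\nu_a-1-i}$, $0\le i<\nu_a$, are independent. Otherwise, take a nontrivial relation, let $i$ be the least index occurring in it, and apply it to $F^iB$. This would give a relation between the rows of the unit triangular matrix. Thus

$$\xi_s(a,i)=c_aF^{\nu_a-1-i}x_s$$

are coordinates on $\mathcal X$. By (7), $\xi_s(a,i)=\xi_{s-1}(a,i-1)$ for $i\ge1$. Put $v_s(a)=\xi_s(a,0)$, and let $M$ express the last block of $x_s$ in these coordinates. This proves (6). For $p=1$, $\mathcal X$ is the row space, and $M$ is an isomorphism onto it.

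The space $\operatorname{Im}B$ is contained in the $k$-dimensional space on which all coordinates with $i\ge1$ vanish, so the two are equal. Taking last blocks gives $\operatorname{Im}H_0=\mathcal I_{t_0}$. Since $x_t\in\mathcal X$, the values of $\Gamma_{t+1}$ for which $\Omega_{t+1}\in\mathcal W$ form a coset of $\mathcal I_{t_0}$. By (6), this coset is contained in $\sum_{i\ge1}H_iv_{t+1-i}+\operatorname{Im}H_0$. The two cosets coincide, which proves (b).

Gaussian elimination on the basis of $\mathcal W$ costs $O(pmN^2)$. The scan needs to examine at most $N$ vectors, so the remaining work is $O(N^3)=O(pmN^2)$. ∎

### 2.3. Preparing for unknown observations

After time $t_0$ we shall compute tables $T(s,\ell)$. Such a table depends only on the data up to time $s$, and serves the next $\ell$ steps. We say that $T(s',\ell')$ *covers* $T(s,\ell)$ if $s'\le s$ and $s+\ell\le s'+\ell'$. The tables of *level* $j$ are the $T(s,4\cdot2^j)$ for which $s-t_0$ is a nonnegative multiple of $2^j$.

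**Lemma 4.** *Suppose that the tables of levels $0,\dots,J$ at time $t_0$ are known. Suppose that each later table of level $j$ can be computed in $c_j\ge2^j$ operations from:*

- *the preceding table of level $j$;*
- *any covering table of level $j+1$, if $j<J$;*
- *data recorded during the last $O(2^J)$ steps.*

*Then $O(\sum_jc_j2^{-j})$ operations per step suffice to have a table of level $0$ covering $T(t-1,1)$ ready at the start of every step $t>t_0$. Only $O(1)$ tables per level are stored.*

*Proof.* Count time from $t_0$. Spread the computation of the level-$j$ table for time $s$ evenly over the steps $s+1,\dots,s+2^j$. Its predecessor is complete at the end of step $s$.

Let $s'$ be the largest nonnegative multiple of $2^{j+1}$ not exceeding $s-2^{j+1}$, or $0$ if there is none. The level-$(j+1)$ table for time $s'$ is also complete at the end of step $s$. It covers the required table because $s-s'\le3\cdot2^j$.

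At the start of step $t$, the level-$0$ table for time $\max(t-2,0)$ is complete. A table of level $j$ is no longer used after $O(2^j)$ steps. ∎

### 2.4. Arbitrary weights

**Theorem 5.** *There is a deterministic algorithm which, given only $p$, solves the RLS problem (1) exactly using rational operations and zero tests. At most $2N$ updates are exceptional, and they cost $O(kpmN^2)$ together. Every other update costs*

$$\tilde O\big(mk\,(r/k)^\tau\big).$$

*The algorithm stores $O((k+p)mN)$ numbers.*

*Proof.* Leading zero observations cost $O(m)$ each, and we ignore them. The stated bounds are nondecreasing in $r,k,N$, so we may use the current values of these quantities.

*Two modes.* In the slow mode we run rank-Greville. We also maintain a basis of $\mathcal W_t$, by applying the same independence test to the windows. A slow step costs $O(pmN)$.

After the first non-novel time $t_0$ following a run, we apply Lemma 3 and enter the fast mode. We leave it at the next novel time. During a fast phase, $C$, $\tilde C$ and $\mathcal W_t$ do not change. By Lemma 2, there are at most $k$ fast phases and at most $N+k\le2N$ slow steps. The slow steps are the exceptional updates.

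*Free responses.* For $t>s$, let $f_t^s=\sum_{j\le s}H_{t-j}v_j$ be the part of $\Gamma_t$ that is known at time $s$. The table $T(s,\ell)$ contains the $m\times(k+1)\ell$ matrix

$$\Lambda(s,\ell)=[f^s_{s+1},\dots,f^s_{s+\ell},H_0,\dots,H_{\ell-1}].$$

Let $J$ be least with $2^J\ge N$. From a covering table $T(s',\ell')$ we compute

$$f^s_t=f^{s'}_t+\sum_{s'<j\le s}H_{t-j}v_j\qquad(s<t\le s+\ell). \tag{8}$$

Here $t-j<\ell'$, so (8) amounts to $mk$ products of polynomials of degree less than $\ell'$. It costs $\tilde O(mk\ell')$. At level $J$ we use the definition of $f_t^s$ instead. It involves only the last $N$ inputs, and those needed from before the phase are entries of $\xi_{t_0}$.

By Lemma 4, $f_t^{t-1}$ is available at step $t$ for $\tilde O(mk)$ operations per step. We set $v_t=H_0^+(\Gamma_t-f_t^{t-1})$. By Lemma 3(b), $t$ is novel exactly when $\Gamma_t\ne f_t^{t-1}+H_0v_t$. This test costs $O(mk)$.

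*Gains.* Let $L$ be the least power of two with $L\ge r/k$, so that $L\le2^J$. For $\ell\le4L$, the table $T(s,\ell)$ also contains $P_s\Lambda(s,\ell)$. The tables of level $\log_2L$ contain $Q_s$ as well. From $T(t-1,1)$ we obtain

$$g_t=P_{t-1}f_t^{t-1}+(P_{t-1}H_0)v_t \tag{9}$$

in $O(mk)$ operations, and then $X_t$ by (2). We record $v_t$, $g_t$ and $\rho_t$.

Suppose that $T(s',\ell')$ covers $T(s,\ell)$ and $\ell'\le4L$. Multiplying (8) by $P_{s'}$ shows that the same convolution yields $P_{s'}\Lambda(s,\ell)$ from $P_{s'}\Lambda(s',\ell')$. Then (5) gives

$$P_s\Lambda(s,\ell)=P_{s'}\Lambda(s,\ell)-K\Delta\big(K^\top\Lambda(s,\ell)\big). \tag{10}$$

This takes $O(k)$ products with dimensions $m,\ell',\ell'$, and costs $O(mk\ell'^{\,1+\tau})$. It handles all levels below $\log_2L$, and the passage from level $0$ to $T(t-1,1)$.

At level $\log_2L$ we use the preceding table, for time $s-L$. Equation (5) gives $Q_s$ and the matrices $P_sH_i$ for $i<4L$. Equation (4) then gives the $4L$ vectors $P_sf^s_t$, computed together. Every product here has one dimension $O(L)$, another $O(kL)$, and a third at most $m$. The cost is $O(mkL^{1+\tau})$.

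Lemma 4 now bounds a fast step by

$$\tilde O(mk)+\sum_{2^j\le L}O(mk2^{j\tau})=\tilde O\big(mk(r/k)^\tau\big).$$

*Changing modes.* On entry, Lemma 3 costs $O(pmN^2)$. The initial free responses cost $O(mN^2)$, and applying (4) to $O(r)$ columns costs $O(mr^2)$. On exit, the last completed $Q_s$ is at most $2L$ steps old, and (5) brings it up to date in $O(mr^2)$ operations. Summing over at most $k$ phases gives the stated total.

The tables and records occupy $O(kmN)$ numbers. The window basis and the last $p$ observations occupy $O(pmN)$. ∎

**Corollary 6.** *Let $\Gamma_t=(u_t,\dots,u_{t-m+1})^\top$.*

*(a) RLS with arbitrary weights costs $\tilde O(m^{1+\tau})$ per update, apart from $O(m)$ updates of total cost $O(m^3)$.*

*(b) After an $O(m^3)$ set-up, the same bound per update holds for the Kalman filter with random-walk coefficients. This is (2) with any $P_0\succeq0$ and $P_t=P_{t-1}-\rho_tg_tg_t^\top+\sigma_tI$, where $\sigma_t\ge0$ is revealed at time $t$.*

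*Proof.* For (a), take $p=1$. Proposition 1 gives $k\le2$, allowing for a nonzero initial state, and $N\le2m$.

For (b), stay in the fast mode with $k=1$, unit vectors $H_i$, $C=\tilde C=I$ and $Q_t=P_t$. Equation (5) acquires the term $(\sum_j\sigma_j)I$. This adds a multiple of the known matrix $\Lambda(s,\ell)$ to (10). ∎

### 2.5. Constant forgetting factor

For $p=1$ and geometric weights, the polynomial dependence on $r$ can be removed. Fast RLS produces the gain cheaply in the coordinates $\xi_t$, but converting it to the original coordinates is a dense product costing $O(mr)$. The tables below avoid this product.

**Theorem 7.** *Let $p=1$ and $w_t=\lambda^{-t}$ for a given $\lambda>0$. The RLS problem can be solved exactly by a deterministic rational algorithm with at most $4r$ exceptional updates, of total cost $O(k^2mr^2)$. Every other update costs $\tilde O(mk^{1+\tau})$.*

*Proof.* We keep the two modes and the free-response tables of Theorem 5, noting that $N\le2r$. In the slow mode we also maintain the weighted Gram matrix of the windows in their current basis, at $O(r^2)$ operations per step.

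*The recursion in delay coordinates.* Consider a fast phase. Extend $\xi_t$ to $\eta_t=(v_{t-i}(a))_{a,\ 0\le i\le\nu_a}$, and put

$$G_t=\sum_{s\le t}w_s\xi_s\xi_s^\top,\qquad Z_t=\sum_{s\le t}w_s\eta_s\eta_s^\top,\qquad \zeta_t=G_{t-1}^{-1}\xi_t.$$

The vector $\eta_t$ is a linear function of $\Omega_t$, determines it, and has $r+k=N$ entries. It therefore gives coordinates on $\mathcal W$. Hence $Z_t$ and $G_t$ are positive definite for $t\ge t_0-1$. Since $R_t=MG_tM^\top$ and $M$ has full column rank,

$$g_t=(M^+)^\top\zeta_t. \tag{11}$$

Let $U_t$ and $V_t$ consist of the columns of $Z_t^{-1}$ with indices $(a,0)$ and $(a,\nu_a)$, respectively. Let $U_t^0$ and $V_t^0$ be the corresponding $k\times k$ principal blocks. Identify a vector indexed by $(a,i)$ with an element of $\mathbb R[z]^k$, with $i$ as the exponent of $z$.

For a positive definite matrix $Z$ and an index set $I$, block inversion gives

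$$Z^{-1}=(Z_{I^c,I^c})^{-1}+(Z^{-1})_{:,I}\big((Z^{-1})_{I,I}\big)^{-1}(Z^{-1})_{I,:},$$

where the first term is padded with zeros. Deleting the indices $(a,0)$ from $Z_{t-1}$ and $\eta_t$ leaves $\lambda^{-1}G_{t-2}$ and $\xi_{t-1}$. Deleting the indices $(a,\nu_a)$ leaves $G_{t-1}$ and $\xi_t$. Therefore

$$h_t:=Z_{t-1}^{-1}\eta_t=\lambda z\,\zeta_{t-1}+U_{t-1}\alpha_t=\zeta_t+V_{t-1}\beta_t, \tag{12}$$

with $\alpha_t=(U^0_{t-1})^{-1}U_{t-1}^\top\eta_t$ and $\beta_t=(V^0_{t-1})^{-1}V_{t-1}^\top\eta_t$. The Sherman–Morrison formula gives

$$[U_t,V_t]=[U_{t-1},V_{t-1}]-\frac{w_t}{1+w_t\eta_t^\top h_t}\,h_t\,\eta_t^\top[U_{t-1},V_{t-1}]. \tag{13}$$

It also updates the inverses of $U^0_t$ and $V^0_t$ in $O(k^2)$ operations, since these blocks change by rank one. So (12) and (13) cost $O(kr)$ per step. They show that the polynomial matrix $Y_t=[\zeta_t,U_t,V_t]$ satisfies

$$Y_t(z)=Y_{t-1}(z)\,\Theta_t(z),$$

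where $\Theta_t$ is an explicitly known square matrix of order $2k+1$ and degree at most one.

*Return to the original coordinates.* Define a linear map $\mu:\mathbb R[z]^k\to\mathbb R^m$ as follows. It sends the monomial with index $(a,i)$ to column $(a,i)$ of $(M^+)^\top$ if $i<\nu_a$, and to zero otherwise. It acts on matrices column by column. Add to $T(s,\ell)$ the matrices

$$\mu(z^iY_s),\qquad0\le i\le\ell.$$

Given a covering table $T(s',\ell')$, compute $\Theta_{s'+1}\cdots\Theta_s=\sum_j\Psi_jz^j$ by a balanced product tree. Then

$$\mu(z^iY_s)=\sum_{j\le s-s'}\mu(z^{i+j}Y_{s'})\,\Psi_j. \tag{14}$$

Since $i+j\le\ell'$, all the terms are available. After reversing one sequence, (14) is a product of polynomial matrices. Evaluation and interpolation compute both the tree and this product in $\tilde O(mk^{1+\tau}\ell')$ operations.

At the top level, use (14) with $Y_{s'}$ replaced by $I_k$ and with the $\Psi_j$ replaced by all the coefficients of $Y_s$, whose degree is at most $r$.

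By Lemma 4, the tables cost $\tilde O(mk^{1+\tau})$ per step. From $T(t-1,1)$ and $\Theta_t$ we obtain the first column of $\mu(Y_t)$. By (11), this column is $g_t$.

*Changing modes.* On entry, a change of coordinates gives $Z_{t_0}$, and hence $Y_{t_0}$. Computing the initial tables directly costs $O(kmr^2)$.

During the phase we maintain the $k$ rows $(a,0)$ of $Z_t$, at $O(kr)$ operations per step. On exit, the remaining entries at the last fast step $t$ follow from symmetry and

$$Z_t[(a,i),(b,j)]=\lambda^{-1}\big(Z_t-w_t\eta_t\eta_t^\top\big)[(a,i-1),(b,j-1)]\qquad(i,j\ge1).$$

Changes of coordinates and one inversion then restore the window Gram matrix and $Q_t$ in $O(mr^2)$ operations. There are at most $k$ phases. ∎

## 3. Implementation

Algorithm 1 summarizes both variants. It starts in the slow mode with empty bases and $X=0$.

```
Algorithm 1: Update(Γ_t, y_t, w_t)

 1  if mode = fast then
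 2      obtain T(t−1,1) from the current table of level 0
 3      e ← Γ_t − f_t^{t−1};   v_t ← H_0⁺ e
 4      if e = H_0 v_t then
 5          obtain g_t from (9), or from (12)–(14)
 6          update X by (2) and output it
 7          perform this step's share of each pending table
 8          return
 9      restore the data of the slow mode;   mode ← slow
10  update X, C, C̃, Q by rank-Greville and output X
11  update the window basis (and Gram matrix, for Theorem 7)
12  if t is not novel and the window basis is nonempty then
13      apply Lemma 3 and build the initial tables;   mode ← fast
```

The test in line 4 makes the output correct on every stream. Structure affects only the running time. Like rank-Greville, the algorithm takes no square roots and can run on exact fractions.

Rounding errors or noise in the regressors will generally destroy a small innovation rank, as they destroy a small rank. An explicit delay line is an exception, since its structure is exact for any samples. The measurements $y_t$ are unrestricted throughout. We have not run numerical experiments, and we make no claim about floating-point stability or bit complexity.

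## 4. Computational efficiency

We now show that the factor $mk$ is necessary. The argument also applies to nonlinear regressors.

A *polynomial model* is a polynomial map $\varphi:(\mathbb R^q)^\nu\to\mathbb R^r$ with rational coefficients and linearly independent components. It generates

$$\gamma_t=\varphi(v_t,\dots,v_{t-\nu+1}),\qquad \Gamma_t=M\gamma_t,$$

where $M$ is any $m\times r$ matrix of full column rank and $v_t=0$ for $t\le0$. The algorithm knows $\varphi$ and $M$, and receives both $v_t$ and $\Gamma_t$. It is deterministic, and handles real numbers using $+,-,\times,\div$, comparisons and finitely many real constants.

Given the inputs up to time $s$, let $\mathcal E(s,\ell)$ be the span of $\gamma_{s+1},\dots,\gamma_{s+\ell}$ over all future inputs. Equivalently, it is spanned by their coefficient vectors as polynomials in those inputs. Let $\delta(\ell)$ be its largest dimension over all pasts, and define

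$$D=\max_{\ell\ge1}\frac{\delta(\ell)}{\ell}.$$

For example, a delay line with $k$ free channels has $\delta(1)\ge k$ and $\delta(\ell)\le(k+1)\ell$, so $k\le D\le k+1$. The Volterra model of all monomials of fixed degree $e$ in $\nu$ successive scalar samples has $\delta(\nu)=r$. It is also a delay line with $O(r/\nu)$ channels, so $D=\Theta(r^{1-1/e})$.

**Theorem 8.** *Let $\varphi$ be a polynomial model, with $2\le r\le m$.*

*(a) Once the rank has reached $r$, and after one set-up computation, every update can be performed in $O(mDr^\tau\log r)+c_\varphi$ operations. This holds for arbitrary weights, and $c_\varphi$ depends only on $\varphi$.*

*(b) For every algorithm there are a matrix $M$ and a stream with unit weights such that, for all $s\ge r\nu$ and $\ell\ge1$, the updates $s+1,\dots,s+\ell$ take at least $m\delta(\ell)/12$ arithmetic operations. Their long-run average cost is therefore at least $mD/12$.*

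*Proof.* In this proof let $Q_t=(\sum_{j\le t}w_j\gamma_j\gamma_j^\top)^{-1}$ and $\zeta_t=Q_{t-1}\gamma_t$. Then

$$g_t=(M^+)^\top\zeta_t,\qquad Q_t=Q_{t-1}-\rho_t\zeta_t\zeta_t^\top, \tag{15}$$

and $\rho_t$ does not depend on $M$.

(a) Let $T(s,\ell)$ contain a basis of $Q_s\mathcal E(s,\ell)$ and its image under $(M^+)^\top$. If $T(s',\ell')$ covers it, then $\mathcal E(s',\ell')$ contains both $\mathcal E(s,\ell)$ and $\gamma_{s'+1},\dots,\gamma_s$. By induction on (15),

$$Q_s\mathcal E(s,\ell)\subseteq Q_s\mathcal E(s',\ell')\subseteq Q_{s'}\mathcal E(s',\ell').$$

The new image is thus the old image times a matrix with at most $\delta(\ell')$ rows and columns. This product costs $O(m\delta(\ell')^{1+\tau})=O(mD\ell'r^\tau)$. At the top level, with $r\le2^J<2r$, multiply by $(M^+)^\top$ directly, at cost $O(mr^{1+\tau})$.

Since $\zeta_t\in Q_{t-1}\mathcal E(t-1,1)$, the table $T(t-1,1)$ gives $g_t$. The matrices $Q_t$, the bases and the transition matrices are computed at a cost depending only on $\varphi$. Lemma 4 finishes the proof of (a).

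(b) Choose the entries of $M$ and all the $v_t,y_t$ with $t\geq 1$ algebraically independent over the field generated by the algorithm's constants. The vectors $\gamma_\nu,\gamma_{2\nu},\dots,\gamma_{r\nu}$ depend on disjoint inputs, and so span $\mathbb R^r$. Hence $Q_s$ exists. Also $\dim\mathcal E(s,\ell)=\delta(\ell)$, since this dimension is the rank of a matrix of polynomials in the past inputs. Put

$$\mathbb F=\mathbb Q(v_1,\dots,v_s),\qquad \kappa=\min\big(\delta(\ell),\lfloor r/2\rfloor\big).$$

*The executed program.* Suppose that the $\ell$ updates use $c$ arithmetic operations. These form a straight-line program in the new inputs and at most $2c$ *old operands*, meaning constants or values stored by time $s$.

Regard each $\Gamma_t$ as a polynomial in the new $v$'s. The new $v$'s and $y$'s are algebraically independent over the field generated by the constants, $M$ and the past. The program therefore computes $X_{s+1},\dots,X_{s+\ell}$ identically, as rational functions of them.

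Call a rational value of the new $v$'s and $y$'s *good* if the program has no division by zero there, nor after adding $1$ to any single $y_t$. All rational values outside a hypersurface are good. The trajectories $\gamma_{s+1},\dots,\gamma_{s+\ell}$ at good values consequently span $\mathcal E(s,\ell)$.

Concatenate a spanning family of these trajectories. Cut the resulting list of vectors as soon as its span has dimension $\kappa$. Let $E\in\mathbb F^{r\times\kappa}$ be a basis chosen from the retained vectors. Let $\mathbb L$ be generated over $\mathbb F$ by the old operands and the entries of $ME$. Then

$$\operatorname{trdeg}_{\mathbb F}\mathbb L\le2c+m\kappa. \tag{16}$$

Run the program along a retained trajectory, or along the retained prefix of the last one. All its inputs lie in $\mathbb L$, and so does every computed result. Increasing $y_t$ by $1$ changes $X_t$ by $\rho_tg_t$, where $\rho_t\in\mathbb F\setminus\{0\}$. An output entry that is merely copied from old memory changes by zero. Thus $g_t\in\mathbb L^m$. By (15),

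$$Q_s\gamma_t=\zeta_t+\sum_{s<j<t}\rho_j(\zeta_j^\top\gamma_t)\,\zeta_j,$$

with coefficients in $\mathbb F$. It follows that $\mathbb L$ contains the entries of both matrices

$$\Phi(M)=\big(ME,\ (M^+)^\top Q_sE\big).$$

*The dimension of the image of $\Phi$.* Put $Y_0=Q_sE$ and $T_0=E^\top Y_0$, which is positive definite. We claim that, as $M$ ranges over all matrices of full column rank, $\Phi(M)$ takes every value $(H,Y)\in(\mathbb R^{m\times\kappa})^2$ with $H^\top Y=T_0$.

Since $2\kappa\le r$, some $r$-dimensional space $\mathcal V\subseteq\mathbb R^m$ contains the columns of $H$ and $Y$. Since $T_0$ is invertible,

$$\mathbb R^r=\operatorname{Im}E\oplus\ker Y_0^\top,\qquad \mathcal V=\operatorname{Im}H\oplus(\mathcal V\cap\ker Y^\top).$$

Choose an isomorphism $M':\mathbb R^r\to\mathcal V$ that satisfies $M'E=H$ and maps the second summand onto the second summand. Then $Y^\top M'=Y_0^\top$ on both summands. Hence $(M'^+)^\top Y_0=(M'M'^+)^\top Y=Y$, which proves the claim.

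These pairs $(H,Y)$ form a manifold of dimension $2m\kappa-\kappa^2$. So the rational map $\Phi$, which is defined over $\mathbb F$, has generic Jacobian rank at least $2m\kappa-\kappa^2$. The entries of our $M$ are algebraically independent over $\mathbb F$. The Jacobian criterion therefore gives

$$\operatorname{trdeg}_{\mathbb F}\mathbb L\ge2m\kappa-\kappa^2.$$

Comparing with (16), we obtain $c\ge\kappa(m-\kappa)/2$. Finally, $\kappa\le m/2$ and $\kappa\ge\delta(\ell)/3$, so $c\ge m\delta(\ell)/12$. ∎

For any $\varepsilon\in(0,1]$, take $\tau=\varepsilon/2$. When $m\ge\max(r^{c(\tau)},c_\varphi)$, the two bounds differ by a factor $O(r^\varepsilon)$.

**Corollary 9.** *Let $1\le k\le r\le m$ and $r\ge2$. For every algorithm as above there is a stream with unit weights, rank $r$ and innovation rank at most $k$ for every lag, on which each update after the first $r^2$ takes at least $mk/12$ operations.*

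*Proof.* Take a delay line with $k$ free channels and total length $r$. Apply Proposition 1 with $\Pi=M$, and Theorem 8(b) with $\ell=1$. ∎

Thus the cost of a regular update in Theorem 5 is optimal up to logarithms and the factor $(r/k)^\tau$. In Theorem 7 it is optimal up to logarithms when $k$ is bounded.

## 5. Conclusion

Rank-Greville saves work by finding linear relations within the observations. Applying the same test to windows of consecutive observations finds the relations between them, and these reduce the cost of an exact update much further. The algorithm needs no description of the system, no look-ahead and no delay. Outside a bounded number of updates, it is subquadratic for delay lines with arbitrary weights. It is nearly linear when the innovation rank at lag one is bounded and the forgetting factor is constant. For sufficiently large $m$, Theorem 8 identifies the cost for every polynomial model up to a factor $r^\varepsilon$.

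Two questions remain. We do not know whether the factor $(r/k)^\tau$ is necessary for arbitrary weights when $m$ is comparable to $r$. We also do not know whether these savings can be obtained stably when the innovation rank is small only up to noise.
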